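# Competitive Uncertainty Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier's scores usually have to be recalibrated before they can be read as probabilities. Binning gives calibration guarantees on every distribution. Guarantees on how informative the resulting probabilities are, however, either assume a regular calibration curve or compare with a fixed family of functions. We remove both restrictions. Our benchmark is the best method that uses only the order of $n$ recalibration scores, designed with full knowledge of the data distribution. We determine the optimal regret against this benchmark. With $N\ge n$ samples it is $n^2/N^2+\sqrt n/N$ in mean-squared error, up to logarithmic factors. One simple method, the *pruned-binning calibrator*, attains it for all $n$ at once and for every measurable calibration curve. In particular, $\widetilde\Theta(n^{3/2})$ samples are necessary and sufficient to come within $1/n$ of every $n$-sample order-based method on every distribution. With that many samples we can also guarantee squared calibration error $1/n$, using about $\sqrt n$ distinct outputs.

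## 1 Introduction

A forecaster who always announces the historical chance of rain is calibrated, but gives no help in deciding when to carry an umbrella. Recalibration therefore has two goals. The output probabilities should be calibrated, and they should keep the information in the model's score. The second goal is usually measured by the mean-squared error (MSE).

Kumar, Liang and Ma [1] showed how to combine these goals. Their scaling-binning calibrator has a measurable calibration error, and it performs nearly as well as the best function in a parametric family. They avoided smoothness assumptions on the calibration curve, because such assumptions cannot be tested, and they asked for better ways of binning. But the chosen family may fit the curve badly. How good can a binning method be when nothing is assumed about the curve?

It cannot compete with the curve itself, which may oscillate faster than any sample can resolve. *We compete instead with all order-based methods.* Such a method sees the recalibration labels sorted by score, together with the rank of the new score. Examples include uniform-mass histogram binning [3], isotonic regression [4], total-variation denoising, trees and boosted stumps that split at data points, and cross-validated combinations of these. We even allow the method to be designed for the true distribution. Write $\mathrm{OPT}_n$ for the smallest MSE that it can reach with $n$ samples.

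*We show that a single binning method competes with this benchmark on every distribution.* From $N$ samples, the pruned-binning calibrator outputs $\hat g$ with
$$
\mathbb E\,\mathrm{MSE}(\hat g)\le \mathrm{OPT}_n+\widetilde O\Big(\frac{n^2}{N^2}+\frac{\sqrt n}{N}\Big)\qquad\text{for every } n
$$
(Theorem 4.1). No method has a better guarantee, up to logarithmic factors, even if it uses the numerical scores (Theorem 3.1). To come within $\epsilon$ of $\mathrm{OPT}_n$, the direct binning argument uses $n/\epsilon$ samples. The optimal number is $\widetilde\Theta(n/\sqrt\epsilon+\sqrt n/\epsilon)$.

The difficulty is that a tailored method can be very strong. It knows the calibration curve, so it only has to work out where the new point lies, and it can use patterns in the labels as landmarks. The main step of our proof shows that every landmark costs the method some MSE that an ordinary learner avoids.

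Finally, *the output can be made provably calibrated*. With $\widetilde O(n^{3/2})$ samples we obtain squared calibration error at most $1/n$. The MSE is then within $1/n$ of both $\mathrm{OPT}_n$ and the best monotone rescaling (Theorem 5.1).

## 2 Setup and background

### 2.1 Recalibration

Let $Z\in[0,1]$ be a model's score and $Y\in\{0,1\}$ the label, with joint distribution $P$. We assume only that $Z$ has no atoms. If it has atoms, our results apply once ties are broken at random for all methods. The *calibration curve* $\eta(z)=\mathbb E[Y\mid Z=z]$ is an arbitrary measurable function. For a recalibrator $g:[0,1]\to[0,1]$, let
$$
\mathrm{MSE}(g)=\mathbb E\big[(g(Z)-Y)^2\big],\qquad \mathrm{CE}(g)^2=\mathbb E\big[(g(Z)-\mathbb E[Y\mid g(Z)])^2\big].
$$

*Histogram binning* outputs the average label $\hat p_j$ in each of $B$ given bins, or $1/2$ if the bin is empty. Suppose bin $j$ has probability $\pi_j$ and label mean $p_j$, and receives $N_j$ of $N$ fresh points. Then
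$$
\mathbb E\sum_j\pi_j(\hat p_j-p_j)^2\le\sum_j\pi_j\,\mathbb E\frac1{2(N_j+1)}\le\frac B{2N}.\tag{1}
$$
The sum on the left is the excess MSE over the best function that is constant on the bins. By Jensen's inequality, it also bounds $\mathrm{CE}^2$.

### 2.2 Order-based rules

**Definition 2.1 (Order-based rule).** Draw $n$ recalibration points and one test point $(Z,Y)$ independently from $P$. Let $w\in\{0,1\}^n$ list the recalibration labels in order of score, and let $i$ be the number of recalibration scores below $Z$. An order-based rule is any function $\varphi(w,i)\in[0,1]$. We set
$$
\mathrm{OPT}_n(P)=\min_\varphi\mathbb E\big[(\varphi(w,i)-Y)^2\big].
$$
The *regret* of a learned recalibrator $\hat g$ is $\mathbb E\,\mathrm{MSE}(\hat g)-\mathrm{OPT}_n(P)$.

The minimum is taken separately for each $P$.

There is an easy way to get regret $O(n/N)$. Use $n$ scores as cut points, and run histogram binning on $N$ further points. A rule trained on the first $n$ points is constant on each of the $n+1$ bins, so (1) applies. To reach regret $1/n$, this argument needs $n^2$ samples.

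## 3 How much does the order reveal?

We first show how far ahead of every learner a tailored rule can be.

**Theorem 3.1 (Lower bound).** *There are constants $c,n_0>0$ such that the following holds for $n_0\le n\le N$. For every method that maps $N$ samples to a recalibrator $\hat g$, there is a distribution $P$ with uniform scores such that*
$$
\mathbb E\,\mathrm{MSE}(\hat g)-\mathrm{OPT}_n(P)\ge c\Big(\frac{n^2}{N^2\log n}+\frac{\sqrt n}{N}\Big).
$$

The proof is in Appendix A. The intuition for the second term is that a rank among $n$ points locates a score to within about $1/\sqrt n$. A tailored rule can therefore look up $\sqrt n$ values of the curve. A learner has to estimate these values, at a cost of $1/N$ each.

For the first term, place $M$ short intervals on which the label is always 1. The rule recognizes them in the sorted labels and counts from the most recent one. It can now look up $\sqrt{nM}$ values. However, it loses about $1/n$ at the edges of each interval. Its advantage is roughly $\sqrt{nM}/N-M/n$, and the maximum over $M$ is of order $n^2/N^2$.

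## 4 The pruned-binning calibrator

### 4.1 Algorithm

Split the $N$ samples into three sets $T_1,T_2,T_3$ of size $\lfloor N/3\rfloor$. Let $\lambda$ be a sufficiently large absolute constant, and let $d$ be the largest integer with $2^d\le N/(\lambda\log N)$. For $p,q\in[0,1]$, write
$$
H^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .
$$

**Step 1 (Tree construction).** Form $2^d$ uniform-mass bins from $T_1$, discarding fewer than $2^d$ points so that the counts are equal. Merge neighboring bins in pairs to obtain a complete binary tree of intervals, with the root at level 0.

**Step 2 (Pruning).** Let $\hat p_J$ be the average label of the points of $T_2$ in node $J$. *Keep* a node $J$ of level $j<d$, with children $J_0,J_1$, if
$$
H^2(\hat p_{J_0},\hat p_{J_1})\ge \lambda 2^j(\log N)/N .
$$

**Step 3 (Estimation).** Let $\tilde p_J$ be the average label of the points of $T_3$ in $J$, and let $J(z)$ be the child of $J$ containing $z$. Output
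$$
\hat g(z)=\tilde p_{\rm root}+\sum_{J\text{ kept},\ z\in J}\big(\tilde p_{J(z)}-\tilde p_J\big),
$$
clipped to $[0,1]$. Averages over empty sets are $1/2$.

This is Haar wavelet thresholding [17] on uniform-mass bins, with a threshold that adapts to the variance of the labels. It runs in time $O(N\log N)$ and does not take $n$ as an input.

### 4.2 Analysis

**Theorem 4.1 (Regret bound).** *There is an absolute constant $C$ such that for every $P$, every $N\ge C$ and every $n\ge1$, the pruned-binning calibrator satisfies*
$$
\mathbb E\,\mathrm{MSE}(\hat g)\le\mathrm{OPT}_n(P)+C(\log N)^C\Big(\frac{n^2}{N^2}+\frac{\sqrt n}{N}\Big).
$$

The coefficient of $\mathrm{OPT}_n$ is exactly 1. This matters because $\mathrm{OPT}_n-\mathrm{MSE}(\eta)$ can be of constant size when $\eta$ is rough, and a bound that lost a constant factor would then say nothing.

The theorem also transfers convergence rates. Suppose some order-based method has excess MSE $O(n^{-\alpha})$ on $P$, with $\alpha\le1$. Taking $n\approx N^{2/(2+\alpha)}$ shows that $\hat g$ has excess MSE $\widetilde O(N^{-2\alpha/(2+\alpha)})$.

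The proof is in Appendix B. It has three parts.

First, we write the error of the competing rule as squared bias plus variance. We call its variance, together with the part of its bias that our method can correct, its *slack*. Slack counts in our favor. The rule can gain on us only by changing its average prediction quickly with the score. To do that with small variance, it must be able to tell nearby scores apart.

Second, we show that where the slack is small, nearby scores cannot be told apart. This seems circular, because landmarks let a rule predict accurately, and accurate predictions have little slack. We break the circle by induction over scales. If scores at distance $\beta$ are hard to distinguish, small slack forces the learnable part of $\eta$ to be smooth at scale $\beta$. The sorted labels are then nearly independent over a window of about $\beta^2$ points. A coupling argument shows that scores at distance $2\beta$ are also hard to distinguish.

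Third, we add up the gains. Measure errors in units of $1/n$, and let $\mathcal S$ be the total slack. Up to logarithmic factors, the rule can resolve about $\sqrt n+n^2/N+\sqrt{n\mathcal S}$ locations. It gains $n/N$ at each one and pays $\mathcal S$. Maximizing over $\mathcal S$ gives the theorem.

## 5 Guaranteeing calibration

Theorem 4.1 controls the MSE. To control the calibration error too, we follow [1] and bin the outputs of the fitted function. Let $B=\lceil\sqrt n\rceil$. Draw a single uniform $\xi\in[0,1)$, and group scores by the value of $\lfloor B\hat g(z)+\xi\rfloor$. Run histogram binning on these groups with $N$ fresh points, and call the result $\hat g_B$. Once trained, $\hat g_B$ is a deterministic function of the score.

**Theorem 5.1 (Calibration bound).** *For $n\ge2$ and a suitable $N=\widetilde O(n^{3/2})$, the recalibrator $\hat g_B$ takes at most $B+1$ values. For every $P$, it satisfies $\mathbb E\,\mathrm{CE}(\hat g_B)^2\le1/n$ and*
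$$
\mathbb E\,\mathrm{MSE}(\hat g_B)\le\min\Big\{\mathrm{OPT}_n(P),\ \inf_{g\text{ monotone}}\mathrm{MSE}(g)\Big\}+\frac1n .
$$

The proof is in Appendix C. The monotone functions include every map that Platt scaling [2] can output. Since $\hat g_B$ has finite range, its calibration error can also be estimated on held-out data. By Theorem 3.1, the exponent $3/2$ is optimal even without the calibration requirement.

## 6 Related work

Distribution-free calibration guarantees for binning appear in [5, 6]. They do not say how much of the information in the score is retained. Sun, Song and Hero [7] bound calibration and sharpness together at rate $\widetilde O(N^{-2/3})$, under regularity assumptions on the calibration curve. Recent work on online recalibration [8] compares with the original predictor. Ciosek et al. [9] bound the calibration error under bounded variation or after perturbing the scores. Chatterjee and Barber [10] propose a rank-based measure of calibration.

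The idea of competing with a method that knows the distribution but must respect a symmetry comes from compound decision theory [11]. For unordered alphabets it was developed by Acharya et al. [12], Orlitsky and Suresh [13], Valiant and Valiant [14], and Blanc, Canonne and Waingarten [15]. The learning results [13, 14] are the closest in spirit to ours. We know of no earlier counterpart for regression on an ordered domain. Diakonikolas, Kane and Nikishkin [16] analyze order-based procedures for worst-case two-sample testing.

Our algorithm uses familiar ingredients. Lemma B.1 is an oracle inequality in the style of Donoho and Johnstone [17], and related random-design and likelihood-based methods appear in [18, 19]. Lemma B.2 is a standard change-of-expectation inequality; see [20]. The induction in Lemma B.8 borrows the pattern of $\varepsilon$-regularity arguments in analysis. What is new is the comparison with all order-based rules and the optimal regret.

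## 7 Conclusion

We determined the optimal regret against tailored order-based methods, with no assumption on the calibration curve. A simple binning method attains it, and its output can be given a calibration guarantee. Our results are theoretical, and we have not optimized the logarithmic factors. Several questions remain:

1. **Logarithmic factors.** Is the optimal regret $\Theta(n^2/N^2)$ when $N/n$ is a large constant?
2. **Other losses.** Does the same rate hold for the log-loss?
3. **Several scores.** What is the regret against rules that see the coordinatewise ranks of a vector of scores?

## A Proofs for Section 3

*Proof of Theorem 3.1.* Stretch the scores to be uniform on $[0,n]$. Both constructions use bins of a common length $\beta\ge1$. On each bin, $\eta=\frac12\pm a$ with an independent random sign, where $a^2=c_0n/(N\beta)$ for a small constant $c_0$. In particular, $a\le0.1$.

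Flipping one sign changes the law of $N$ samples by KL divergence $O(Na^2\beta/n)=O(c_0)$, and so by total variation at most $0.1$. Also, $(x-a)^2+(x+a)^2\ge2a^2$ for all $x$. Hence, on average over the signs, every learner has squared error at least $0.9a^2$ at each point of each bin.

Suppose a rule estimates the test score $u$ by $\hat u$, with $\mathbb E[|\hat u-u|\mid u]\le\beta/10^4$. The estimate falls in the wrong bin only if $u$ is within $\beta/100$ of a bin edge or $|\hat u-u|>\beta/100$. This has probability at most $0.05$. Provided $\hat u$ lies in some bin, predicting $\eta(\hat u)$ therefore contributes at most $0.2a^2$ to the excess MSE.

**The term $\sqrt n/N$.** Cover $[0,n]$ with bins of length $\beta\in[10^4\sqrt n,\,2\cdot10^4\sqrt n]$. Let $\hat u$ be the rank of the test point, so that $\mathbb E|\hat u-u|\le\sqrt n$. The average regret is at least $0.7a^2=\Omega(\sqrt n/N)$.

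**The term $n^2/(N^2\log n)$.** Let $\ell=\lceil C_1\log n\rceil$ and $s_0=(C_2\ell N/n)^2$, for large constants $C_1,C_2$. If $s_0>n$, this term is $O(\sqrt n/N)$ and we are done. Otherwise, divide $[0,n]$ into equal segments of length $s\in[s_0,2s_0]$. Each segment begins with a *marker* of length $2\ell$, on which $\eta=1$. The remainder of the segment is divided into bins of length $\beta\in[2\cdot10^4\sqrt s,\,4\cdot10^4\sqrt s]$.

By Chernoff and union bounds, the rule's sample has the following two properties except with probability $1/n$:

- Every interval of length $2\ell$ contains at least $\ell$ points.
- No remainder contains $\ell$ consecutive points labeled 1.

On this event, the maximal runs of at least $\ell$ ones correspond one-to-one to the markers.

Suppose the test point comes after the $j$-th such run and before the next one, with $i$ sample points between the run and the test point. The rule sets $\hat u$ to the right end of marker $j$ plus $i$, clipped to the $j$-th remainder, and predicts $\eta(\hat u)$. In all other cases it predicts 1.

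Let $u$ lie in a remainder, at distance at least $2\ell$ from both of its ends. Then $j$ is correct. Moreover, $i$ differs by less than $\ell$ from the number of points between the marker and $u$. So the expected error of $\hat u$ on the good event is at most $\ell+\sqrt s\le2\sqrt s$.

The rule's excess MSE is thus at most $0.2a^2+6\ell/s+1/n$, which is at most $0.3a^2$ for large $C_2$. The learner's is at least $0.9a^2(1-2\ell/s)\ge0.8a^2$ on average. The difference is $\Omega(n^2/(N^2\log n))$.

In each construction, some choice of signs is at least as bad for the learner as the average. We use whichever construction gives the larger bound. ∎

## B Proofs for Section 4

### B.1 Conventions

Let $L=\log N$. We write $a\lesssim b$ or $a=\widetilde O(b)$ if $a\le CL^Cb$ for an absolute constant $C$. A *small parameter* is a number $1/(CL^C)$, with $C$ large enough for the estimate at hand. An event is *negligible* if its probability is at most $N^{-10}$.

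For distributions, let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the following standard facts: $H$ is a metric, and $H^2$ is jointly convex, subadditive over products, and at most $\min(2\,\mathrm{TV},\mathrm{KL},\chi^2)$.

Put $m=8(n+\lceil L\rceil)$. Both our method and the benchmark use only the order of the scores, so we may take the scores to be uniform on $[0,m]$. Norms and inner products are in $L^2[0,m]$. Thus $\mathrm{MSE}(g)=\mathrm{MSE}(\eta)+\|g-\eta\|^2/m$.

Lemma 4.3 of [1] states the following, for a universal constant $c$. If $B$ uniform-mass bins are built from at least $cB\log(B/\delta)$ points, then with probability at least $1-\delta$ each has probability between $1/(2B)$ and $2/B$. At a cost of $1/N$ in the regret, we may therefore fix a tree in which every level-$j$ node has length between $m2^{-j}/2$ and $2m2^{-j}$.

Let
$$
\tau=C_0mL/N,
$$
with $C_0$ a constant large enough that every leaf has length at most $\tau$. Note that $\tau\ge1/N$. If $\tau$ exceeds a small parameter, then $n/N\gtrsim1$ and Theorem 4.1 is trivial. From Section B.3 on, we assume that $\tau$ is below every small parameter we choose.

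For a node $J$, let $p_J$ be the average of $\eta$ on $J$, and let $\nu_J=p_J(1-p_J)$. By concavity, disjoint nodes $J'\subseteq J$ satisfy
$$
\sum_{J'}\nu_{J'}|J'|\le\nu_J|J|.\tag{2}
$$

For an internal node $J$, let $\psi_J$ be its Haar function. It is supported on $J$, is constant on each child, and has mean zero and norm one. These functions are orthonormal. Let $\theta_J=\langle\eta,\psi_J\rangle$. For any function $f$, let $f^\perp$ be $f$ minus its averages on the leaves.

### B.2 The error of the calibrator

**Lemma B.1.** $\displaystyle\ \mathbb E\|\hat g-\eta\|^2\le\tau+\sum_J\min(\theta_J^2,\tau\nu_J)+\|\eta^\perp\|^2$.

*Proof.* The constants $c,C$ in this proof do not depend on $\lambda$. By Chernoff bounds, with probability at least $1-1/N$, every level-$j$ node receives at least $cN2^{-j}$ points of $T_2$ and satisfies
$$
H^2(\hat p_J,p_J)\le\mathrm{KL}(\hat p_J\|p_J)\le C2^jL/N .
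$$
We have $\theta_J^2=|J_0||J_1|(p_{J_0}-p_{J_1})^2/|J|$. The two children have comparable lengths, so this is within a constant factor of $m2^{-j}\nu_JH^2(p_{J_0},p_{J_1})$. By the triangle inequality, kept nodes satisfy $\theta_J^2\ge c\lambda mL\nu_J/N$, and the other nodes satisfy $\theta_J^2\le C\lambda mL\nu_J/N$.

Now fix $T_2$. Clipping only reduces the error, so we ignore it. Apart from the negligible event of an empty node, $\tilde p_J$ is unbiased and has variance at most $Cm\nu_J/(N|J|)$. The integrated squared bias of $\hat g$ is therefore
$$
\sum_{J\text{ not kept}}\theta_J^2+\|\eta^\perp\|^2+O(m/N).
$$
Each value $\hat g(z)$ is a sum of $O(L)$ terms. By Cauchy–Schwarz and (2), the integrated variance is at most $C(mL/N)(1+\sum_{J\text{ kept}}\nu_J)$.

Choose $\lambda$ large, and then $C_0$ large. Every node then contributes at most $\min(\theta_J^2,\tau\nu_J)$, and the remaining terms total at most $\tau$. ∎

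### B.3 The error of an order-based rule

Give the competing rule a rate-one Poisson process of labeled points on $[0,m]$. There are fewer than $n$ points with probability at most $1/N$. Otherwise the rule can subsample $n$ of them. So some order-based rule for this Poisson sample has MSE at most $\mathrm{OPT}_n+1/N$. By averaging over the subsample, we may take it to be deterministic. Fix such a rule.

When the test score is $u$, the rule sees two independent words: the sorted labels to the left of $u$, and those to its right. Let $P_u$ be the law of this pair. Let $h(u)$ and $V(u)$ be the mean and variance of the prediction under $P_u$. Write $V(I)=\int_IV$ and $h_J=\langle h,\psi_J\rangle$. The regret is at most $\Delta/m+2/N$, where
$$
\Delta=\mathbb E\|\hat g-\eta\|^2-\|\eta-h\|^2-V([0,m]).
$$
It therefore suffices to prove
$$
\Delta\lesssim\tau\sqrt m+m\tau^2.\tag{3}
$$

**Lemma B.2.** *We always have $H^2(P_u,P_{u'})\le2|u-u'|$. If $H^2(P_u,P_{u'})\le1/2$, then*
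$$
(h(u)-h(u'))^2\le4H^2(P_u,P_{u'})\,(V(u)+V(u')).\tag{4}
$$

*Proof.* The two observations coincide unless a sample point lies between $u$ and $u'$. This gives the first claim. For the second, let $x=h(u)-h(u')$, and center the prediction at $(h(u)+h(u'))/2$. Cauchy–Schwarz gives $x^2\le H^2\cdot(2V(u)+2V(u')+x^2)$, which rearranges to (4). ∎

Suppose $H^2(P_u,P_{u'})\le\kappa\le1/2$ for all $u,u'$ in an interval $I$. Integrating (4) gives
$$
\int_I(h-\operatorname{avg}_Ih)^2\le4\kappa V(I).\tag{5}
$$
If $|I|\le1/4$, we may take $\kappa=2|I|$.

Fix the level $j_0$ with $m2^{-j_0}\in(1/32,1/16]$, and call its nodes *cells*. Cells have lengths in $[1/64,1/8]$. Nodes above this level are *upper* nodes. Internal nodes at or below it are *lower* nodes. Let $\bar\eta$ and $\bar h$ be the cellwise averages of $\eta$ and $h$. Call an upper node $J$ *flat* if $\nu_J\le3\nu_c$ for every cell $c\subset J$.

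We split the rule's bias into a part $r$ that is too faint to learn and a remainder $e$:
$$
\eta=\bar h+r+e,\qquad r=\eta^\perp+\sum_Jr_J\psi_J .
$$
Here $r_J=0$ for upper nodes that are not flat. For every other internal node, $r_J$ is $\langle\eta-\bar h,\psi_J\rangle$ clipped to $[-\sqrt{\tau\nu_J},\sqrt{\tau\nu_J}]$. This inner product equals $\theta_J-h_J$ for upper nodes and $\theta_J$ for lower nodes. Write $e_J=\langle e,\psi_J\rangle$. The *slack* is
$$
\mathcal S(I)=\int_I(V+e^2),\qquad \mathcal S=\mathcal S([0,m]).
$$

**Lemma B.3 (Gains minus slack).** *We have*
$$
\Delta\le\tau+\sum_{J\text{ upper}}G_J+\sum_{c\text{ cell}}G_c-\mathcal S/4,
$$
*where the gains satisfy:*

- *$G_J\le\tau\nu_J$ for every upper node, and $G_J\le2\sqrt{\tau\nu_J}\,|h_J|$ if $J$ is flat;*
- *$G_c\le2\big|\int_c(\eta-\bar\eta)(h-\bar h)\big|$ and $G_c\lesssim\sqrt{\tau\nu_cV(c)}$ for every cell.*

*Proof.* The function $x\mapsto\min(x^2,s^2)$ is $2s$-Lipschitz and takes values in $[0,s^2]$. Hence
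$$
\min(x^2,s^2)-(x-y)^2\le\min(s^2,2s|y|)-(|x-y|-s)_+^2.\tag{6}
$$
Apply Lemma B.1, and expand $\|\eta-h\|^2$ in the Haar system. The constant components of $\eta-h$ and $e$ agree. A flat upper node contributes at most $G_J-e_J^2$, by (6). Any other upper node contributes at most $\tau\nu_J-e_J^2$.

Apart from the variance term, what remains in a cell $c$ is
$$
X_c=\sum_{J\subseteq c}\min(\theta_J^2,\tau\nu_J)+\int_c(\eta^\perp)^2-\int_c\big((\eta-\bar\eta)-(h-\bar h)\big)^2 .
$$
Since $\min(\theta_J^2,\tau\nu_J)\le\theta_J^2-e_J^2$, we have a first bound:
$$
X_c\le2\int_c(\eta-\bar\eta)(h-\bar h)-\sum_{J\subseteq c}e_J^2 .
$$

For a second bound, apply (6) to each lower node in $c$. We estimate three kinds of terms.

- By (5), $h_J^2\le8|J|V(J)$. So by (2) and Cauchy–Schwarz, the terms $2\sqrt{\tau\nu_J}|h_J|$ sum to $O(\sqrt{\tau\nu_cV(c)})$ on each level.
- The part below the leaves contributes at most $2\int_c\eta^\perp h^\perp$. This obeys the same bound, because $\int_c(\eta^\perp)^2\le\nu_c$ and $\int_c(h^\perp)^2\le8\tau V(c)$.
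- We have $(|\theta_J-h_J|-\sqrt{\tau\nu_J})_+^2\ge e_J^2/4-h_J^2/2$, and $\sum_{J\subseteq c}h_J^2\le V(c)$ by (5).

Therefore
$$
X_c\le\widetilde O\big(\sqrt{\tau\nu_cV(c)}\big)-\tfrac14\sum_{J\subseteq c}e_J^2+\tfrac12V(c).
$$
Use the better of the two bounds in each cell, sum, and subtract $V([0,m])$. ∎

**Lemma B.4.** *If every cell that overlaps an interval $I$ has $\nu_c\le2\nu$, then*
$$
\Big|\int_Ir\Big|\lesssim\sqrt{\tau\nu(1+|I|)}.\tag{7}
$$
*Writing $\bar h_c$ for the value of $\bar h$ on $c$, any adjacent cells $c,c'$ satisfy*
$$
|p_c-\bar h_c|\lesssim\sqrt{\tau\nu_c}+\sqrt{\mathcal S(c)},\qquad|\bar h_c-\bar h_{c'}|\lesssim\sqrt{V(c\cup c')}.\tag{8}
$$

*Proof.* Only the $O(L)$ nodes that are cut by an endpoint of $I$ contribute to $\int_Ir$.

- A flat upper node has $\nu_J\le6\nu$, and contributes at most $\sqrt{\tau\nu_J|I|}$.
- A lower node contributes at most $\sqrt{\tau\nu_J|J|}\le\sqrt{\tau\nu}$, by (2).
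- A leaf contributes at most $\int_J|\eta-p_J|\le2\nu_J|J|\le2\sqrt{\tau\nu}$, by (2) and $|J|\le\tau$.

This proves (7). The first part of (8) follows by taking $I=c$ and averaging $\eta=\bar h+r+e$ over $c$. The second follows from Lemma B.2. ∎

### B.4 Sorted labels are nearly independent

For an interval $I$, let $U_1<\dots<U_k$ be $k$ sorted uniform points in $I$. Let $Q_{I,k}$ be the law of their labels, and let $\mu_{I,k}\in[0,1]^k$ be its mean. Let $\Pi(\mu)$ be the law of independent bits with mean vector $\mu$.

**Lemma B.5.** *Suppose $|\int_{I'}\rho|\le D$ for every subinterval $I'\subseteq I$. Let $A\subseteq\{1,\dots,k\}$, and let $f$ be a bounded function of $(U_i)_{i\notin A}$. Then*
$$
\Big|\mathbb E\Big[f\prod_{i\in A}\rho(U_i)\Big]\Big|\le\|f\|_\infty\,(kD/|I|)^{|A|}.
$$

*Proof.* The sorted points have constant density $k!/|I|^k$. Integrate the points indexed by $A$ first. A run of $j$ such points between fixed neighbors $x<x'$ gives $(\int_x^{x'}\rho)^j/j!$, which is at most $D^j$ in absolute value. The other points range over a set of volume $|I|^{k-|A|}/(k-|A|)!$. ∎

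We use this lemma together with the following expansion. Let $\rho=\eta-p$ for a constant $p$. Given the points, the density of the labels with respect to $\mathrm{Bernoulli}(p)^k$ is
$$
\prod_i\Big(1+\rho(U_i)\frac{y_i-p}{p(1-p)}\Big)=\sum_A\frac{\prod_{i\in A}\rho(U_i)}{(p(1-p))^{|A|/2}}\,\chi_A(y).\tag{9}
$$
The functions $\chi_A(y)=\prod_{i\in A}(y_i-p)/\sqrt{p(1-p)}$ are orthonormal under that measure.

Call an interval $W$ with $|W|\ge1$ *$(\nu,\delta)$-tame* if (7) holds on all its subintervals and we can write $\eta=g+r+q$ on $W$, where $g:W\to[\nu/4,1-\nu/4]$ is absolutely continuous and
$$
\delta(W):=\tau\sqrt{|W|}+\frac1\nu\Big(\int_Wq^2+|W|\int_W(g')^2\Big)\le\delta .
$$

**Lemma B.6.** *There is a small parameter $\varepsilon_1$ with the following property. Let $W$ be $(\nu,\delta)$-tame with $\delta\le\varepsilon_1\nu$. Let $I=[x,x+\ell]\subseteq W$, with $\ell\ge1$ and $|k-\ell|\lesssim\sqrt\ell$. Let $x_1,\dots,x_k\in W$ satisfy $|x_i-x-i|\lesssim\sqrt{|W|}$. Then*
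$$
H^2\big(Q_{I,k},\,\Pi(g(x_1),\dots,g(x_k))\big)\lesssim\delta .
$$

*Proof.* Since $\nu\ge\delta\ge\tau\ge1/N$, negligible events do not affect the estimates below.

**The means.** We first show that
$$
\sum_i\big(\mathbb E\,\eta(U_i)-g(x_i)\big)^2\lesssim\nu\,\delta(W).\tag{10}
$$
We treat $r$, $q$ and $g$ in turn.

The density of $U_i$ is unimodal, with maximum $M_i\lesssim\min(i,k+1-i)^{-1/2}$. Write it as an integral of the indicators of its level sets, which are intervals. Then (7) and Cauchy–Schwarz give $|\mathbb E\,r(U_i)|\lesssim\sqrt{\tau\nu}\,(M_i+\sqrt{M_i})$. Hence $\sum_i(\mathbb E\,r(U_i))^2\lesssim\tau\nu\sqrt\ell$.

Next, $\sum_i(\mathbb E\,q(U_i))^2\le(k/\ell)\int_Iq^2\lesssim\int_Wq^2$.

Outside a negligible event, both $U_i$ and $x_i$ are within $R\lesssim\sqrt{|W|}$ of $x+i$, for all $i$. Then $(g(U_i)-g(x_i))^2$ is at most $2R$ times the integral of $(g')^2$ over the part of $W$ within $R$ of $x+i$. These terms sum to $\widetilde O(|W|\int_W(g')^2)$. This proves (10). The same proof applies with any subinterval of $W$ in place of $W$.

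**Hybrid laws.** Halve $I$ repeatedly until the pieces have lengths in $[1,2)$. Define $Q^{(s)}$ by drawing the counts $k_J$ of the pieces $J$ at depth $s$, and then drawing independent labels with means $\mu_{J,k_J}$. Thus $Q^{(0)}=\Pi(\mu_{I,k})$.

By Bernstein's inequality, $|k_J-|J||\lesssim\sqrt{|J|}$ for all pieces, outside a negligible event. Given such a count $k_J$, the same holds for the two halves of $J$. At each depth, $\sum_J\delta(J)^2\le4\delta^2$.

**One halving.** Fix $J$ and $k_J$. Let $\mu$ be the random vector obtained by concatenating the mean vectors of the two halves, given their counts. Then $\mathbb E\mu=\mu_{J,k_J}$.

Apply (10) with $J$ in place of $W$. It shows that $\mu$ is within squared distance $\widetilde O(\nu\delta(J))$ of the fixed vector with entries $g(\min(\inf J+i,\sup J))$. On the negligible event where this fails, replace $\mu$ by that vector. Since $\nu\delta(J)\le\varepsilon_1\nu^2$, all entries of $\mu$ lie in $[\nu/8,1-\nu/8]$.

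Put $\zeta_i=(\mu_i-\mathbb E\mu_i)/\sqrt{\mathbb E\mu_i(1-\mathbb E\mu_i)}$. Then $\mathbb E\zeta=0$ and $\|\zeta\|^2\lesssim\delta(J)$, so $\|\zeta\|\le1$. With $\zeta'$ an independent copy,
$$
\chi^2\big(\mathbb E\,\Pi(\mu)\,\big\|\,\Pi(\mathbb E\mu)\big)=\mathbb E\prod_i(1+\zeta_i\zeta_i')-1\le\mathbb E\,e^{\langle\zeta,\zeta'\rangle}-1\le\mathbb E\langle\zeta,\zeta'\rangle^2\lesssim\delta(J)^2 .
$$
Convexity and subadditivity now give $H^2(Q^{(s)},Q^{(s+1)})\lesssim\delta^2$.

**The last depth.** Here $k_J\lesssim1$. Let $p=g(\inf J)$ and $\rho=\eta-p$. Lemma B.5 applies on $J$ with $D^2\lesssim\nu\delta(J)\le\varepsilon_1\nu^2$. In particular, the density of $\Pi(\mu_{J,k_J})$ with respect to $\mathrm{Bernoulli}(p)^{k_J}$ is at least $1/2$.

Expand the densities of $Q_{J,k_J}$ and $\Pi(\mu_{J,k_J})$ as in (9). Their coefficients agree for $|A|\le1$. By Lemma B.5, the squares of their other coefficients sum to at most
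$$
2\sum_{j\ge2}\Big(\frac{k_J^3D^2}{p(1-p)}\Big)^j\lesssim\delta(J)^2 .
$$
So the $\chi^2$ divergence between the two laws is $\widetilde O(\delta(J)^2)$. Summing over the pieces, the last hybrid is within squared Hellinger distance $\widetilde O(\delta^2)$ of $Q_{I,k}$.

There are $O(L)$ depths, so $H(Q_{I,k},\Pi(\mu_{I,k}))\lesssim\delta$. By (10), replacing $\mu_{I,k}$ by $(g(x_i))_i$ costs $\widetilde O(\delta)$ in $H^2$. ∎

### B.5 Small slack hides the score

**Lemma B.7 (Coupling).** *Let $u<u'\le u+b$ and $t_0\ge\max(1,b^2)$, and put $t_s=4^st_0$. Suppose that for $0\le s\le s_*$, both $[u,u'+t_s]$ and $[u-t_s,u']$ are $(\nu,\delta_s)$-tame with $\delta_s\le\varepsilon_1\nu$. Then, with an absolute constant $C$,*
$$
H^2(P_u,P_{u'})\le\frac{Cb}{\sqrt{t_{s_*}}}+\widetilde O\Big(\delta_0+\sum_{s=1}^{s_*}\frac{b\,\delta_s}{\sqrt{t_s}}\Big).
$$

*Proof.* By subadditivity and symmetry, it suffices to compare the right-hand words.

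Count points starting from $u$ in one Poisson process, and starting from $u'$ in another. Run the two counts independently until they are equal, and together afterwards. From $u'$ on, their difference is a continuous-time simple random walk whose starting value has mean at most $b$. By the reflection principle, the counts have not met by $u'+t$ with probability $O(b/\sqrt t)$.

Record only the counts at the checkpoints $u'+t_s$. Each word is a mixture over its own vector of counts. Given that vector, it is a concatenation of independent blocks with laws $Q_{I,k}$, followed by the word beyond the last checkpoint. By joint convexity, it suffices to bound the expected $H^2$ between these conditional laws, under our coupling of the two count vectors.

Suppose the counts first agree at checkpoint $s$. The two conditional laws then differ only in initial parts of equal length. Outside a negligible event, all block counts satisfy the hypothesis of Lemma B.6. Apply that lemma to each of the $O(L)$ blocks, with $W=[u,u'+t_s]$. Both initial parts are within $\widetilde O(\delta_s)$ in $H^2$ of the same product law, whose $i$-th mean is $g(u'+\min(i,t_s))$.

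For $s\ge1$, this case has probability $O(b/\sqrt{t_s})$. If the counts never agree, we use $H^2\le2$. ∎

The next lemma is the main step. For an interval $W$, put
$$
\gamma(W)=\sqrt{\mathcal S(W)}+\tau\sqrt{1+|W|}.
$$

**Lemma B.8 (Regularity).** *There are an absolute constant $K\ge32$ and a small parameter $\varepsilon$ with the following property. Let $W$ be an interval made of cells, and let $c_0$ be one of them. Put $\nu=\nu_{c_0}$, and suppose $\gamma(W)\le\varepsilon\nu$. Then:*

*(a) Every cell $c\subseteq W$ has $|p_c-p_{c_0}|\le\nu/2$.*

*(b) For every $\beta>0$, we have $H^2(P_u,P_{u'})\le1/2$ whenever $|u-u'|\le\beta$ and both points lie in $W$ at distance at least $K\beta^2$ from its ends.*

*(c) For every $\beta>1/4$, every subinterval of $W$ with length in $[1,K\beta^2]$ and distance at least $K\beta^2/2$ from the ends of $W$ is $(\nu,\delta)$-tame, for some $\delta\lesssim\gamma(W)$ with $\delta\le\varepsilon_1\nu$.*

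*Proof.* The implied constants in this proof do not depend on $\varepsilon$.

**Part (a) implies (b) and (c).** For $\beta\le1/4$, part (b) follows from Lemma B.2. Let $\beta>1/4$, and assume (b) for $\beta/2$. On an interval as in (c), define
$$
g(x)=\frac2\beta\int_x^{x+\beta/2}h,\qquad q=\bar h-g+e .
$$
Part (b) for $\beta/2$ applies to every pair of points in $[x,x+\beta/2]$. So (4) gives
$$
\int(g-h)^2\le4V(W),\qquad \beta^2\int(g')^2\le16V(W).
$$
By (5), $\int_W(h-\bar h)^2\le V(W)$. Hence $\int q^2\lesssim\mathcal S(W)$.

By (a), every cell of $W$ has $\nu_c\le2\nu$, so (7) holds. By (8), $g(x)$ is within $\widetilde O(\sqrt\varepsilon\,\nu)$ of an average of the numbers $p_c$. It therefore lies in $[\nu/4,1-\nu/4]$. The interval is thus tame, with
$$
\delta\lesssim\tau\sqrt{|W|}+\mathcal S(W)/\nu\le\gamma(W).
$$
For small $\varepsilon$, this proves (c) for $\beta$.

Now apply Lemma B.7 with $b=\beta$, $t_0=K\beta^2/2$ and $s_*=0$. It gives $H^2(P_u,P_{u'})\le C\sqrt{2/K}+\widetilde O(\varepsilon)$. This is at most $1/2$ if we choose $K$ large and then $\varepsilon$ small. So (b) holds for $\beta$, and the induction is complete.

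**Proof of (a).** Let $W'\subseteq W$ be the longest run of cells around $c_0$ on which (a) holds. By the previous step, (b) holds for $W'$.

Partition $W'$ into consecutive intervals $I_i$ whose lengths are comparable to $\sqrt{1+\operatorname{dist}(I_i,\partial W')}$. If the constant of proportionality is small, then (b) or Lemma B.2 gives $H^2\le1/2$ between points of neighboring intervals. The same holds between a point of $I_i$ and a point of any cell that overlaps it. For any two such sets $I,I'$, inequality (4) gives
$$
|\operatorname{avg}_Ih-\operatorname{avg}_{I'}h|^2\le2V(I)/|I|+2V(I')/|I'| .
$$
Also, $\sum_i1/|I_i|=O(L)$. Chaining these inequalities and applying Cauchy–Schwarz shows that $\bar h$ varies by $\widetilde O(\sqrt{V(W)})$ on $W'$.

Suppose some cell $c\subseteq W$ is adjacent to $W'$ but not in it. Let $x=|p_c-p_{c_0}|$. Since $\nu_c\le\nu+x$, inequality (8) gives
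$$
x\lesssim\varepsilon\nu+\sqrt{\tau(\nu+x)} .
$$
As $\tau\le\varepsilon\nu$, this forces $x\le\nu/2$, which contradicts the maximality of $W'$. Hence $W'=W$. ∎

### B.6 Bounding the gains

Fix $K$ and $\varepsilon$. Implied constants may now depend on them.

In this subsection, $J$ ranges over upper nodes and cells. If $J$ has level $j$, let $b_J=2^{j_0-j}$, so that $b_J/64\le|J|\le b_J/8$. Let $W_J$ be the union of the cells that meet the $Kb_J^2$-neighborhood of $J$. Define
$$
\gamma_J=\gamma(W_J)+\mathbf 1\{\text{this neighborhood leaves }[0,m]\},\qquad\Gamma_J=\sum_{J'\supseteq J}\frac{\gamma_{J'}}{b_{J'}},
$$
where the sum is over $J$ and its ancestors.

**Lemma B.9.** *If $\gamma_J\le\varepsilon\nu_c$ for some cell $c\subseteq J$, then*
$$
\int_J(h-\operatorname{avg}_Jh)^2\lesssim b_J\Gamma_JV(J)/\nu_c .
$$

*Proof.* Let $J=J^0\subset J^1\subset\cdots$ be the ancestors of $J$. Let $J^{s_*+1}$ be the first one with $\gamma_{J^{s_*+1}}>\varepsilon\nu_c$. It exists because the root has $\gamma\ge1$.

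For $s\le s_*$, apply Lemma B.8(c) to $W_{J^s}$ with $\beta=b_{J^s}$. This verifies the hypotheses of Lemma B.7 for any $u,u'\in J$, with $t_s=Kb_{J^s}^2/2$ and $\delta_s\lesssim\gamma_{J^s}$. Thus
$$
H^2(P_u,P_{u'})\lesssim\frac{b_J}{b_{J^{s_*}}}+\sum_{s\le s_*}\frac{b_J\gamma_{J^s}}{b_{J^s}}\lesssim\frac{b_J\Gamma_J}{\nu_c}.
$$
For the first term we used $1\lesssim\gamma_{J^{s_*+1}}/\nu_c$. Lemma B.8(b) also gives $H^2(P_u,P_{u'})\le1/2$, so (5) applies. ∎

**Lemma B.10 (Upper nodes).** *Every upper node has $G_J\lesssim\tau\gamma_J+\sqrt{\tau b_J\Gamma_JV(J)}$.*

*Proof.* Suppose first that $\gamma_J\le\varepsilon\nu_c$ for some cell $c\subset J$. By Lemma B.8(a), $J$ is flat and $\nu_J\le3\nu_c/2$. The claim follows from $G_J\le2\sqrt{\tau\nu_J}|h_J|$ and Lemma B.9.

Otherwise, every cell of $J$ has $\nu_c<\gamma_J/\varepsilon$. Since $G_J\le\tau\nu_J$, it suffices to show that $\nu_J\lesssim\gamma_J$. This is immediate if $\gamma_J\ge\varepsilon/10$.

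If $\gamma_J<\varepsilon/10$, each $p_c$ is within $0.2$ of 0 or 1. The constants in (8) do not depend on $\varepsilon$, so the means of adjacent cells differ by less than $1/2$. All cell means in $J$ therefore lie on the same side of $1/2$, and $\nu_J\le2\max_c\nu_c\lesssim\gamma_J$. ∎

**Lemma B.11 (Cells).** *Every cell has $G_c\le\mathcal S(c)/8+\widetilde O\big(\sqrt{\tau\Gamma_cV(c)}\big)$.*

*Proof.* Let $\varepsilon'\le\varepsilon$ be a further small parameter, and write $\nu=\nu_c$. If $\Gamma_c>\varepsilon'\nu$, the claim follows from $G_c\lesssim\sqrt{\tau\nu V(c)}$. So assume $\Gamma_c\le\varepsilon'\nu$. In particular, $\tau+\sqrt{\mathcal S(c)}\le\varepsilon'\nu$.

Let $\rho=\eta-p_c$ on $c$. This equals $r+e$ minus its average on $c$. By (7), its integrals over subintervals of $c$ are bounded by some
$$
D\lesssim\sqrt{\tau\nu}+\sqrt{\mathcal S(c)}\lesssim\sqrt{\varepsilon'}\,\nu .
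$$

Choose $k_0=O(L)$ so that it is negligible for $c$ to contain more than $k_0$ sample points. Let $f$ be the projection of $\rho$ in $L^2(c)$ onto the polynomials of degree at most $k_0$. Markov's inequality for polynomials gives $\|f\|_\infty+\|f'\|_\infty\lesssim\|f\|_{L^2(c)}$. Integration by parts gives $\int_cf^2=\int_c\rho f\le D\|f'\|_\infty$. Hence $\|f\|_\infty\lesssim D$, and Lemma B.9 yields
$$
\Big|\int_cf\,(h-\bar h)\Big|\lesssim D\sqrt{\Gamma_cV(c)/\nu}.\tag{11}
$$

To handle $\rho-f$, draw the test score $u$ uniformly from $c$. Let $k$ be the number of sample points in $c$, let $y$ be their sorted labels, and let $i$ be the number of them to the left of $u$. Given $(k,i,y)$, the rule's prediction is independent of $u$. By (5), its mean squared deviation from $\bar h_c$ is $O(V(c))$. Cauchy–Schwarz therefore gives
$$
\Big|\int_c(\rho-f)(h-\bar h)\Big|\lesssim\sqrt{V(c)\,\mathbb E[\omega^2]},\qquad\omega=\mathbb E[(\rho-f)(u)\mid k,i,y].\tag{12}
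$$

Fix $k\le k_0$ and $i$. The sample points and $u$ together form $k+1$ sorted uniform points. By Bayes' rule, $\omega$ is a ratio. Its denominator is the expectation of (9), with $p=p_c$. Its numerator is the expectation of (9) multiplied by $(\rho-f)(u)$.

By Lemma B.5, the denominator is within $(1+\widetilde O(D/\nu))^k-1\le1/2$ of 1.

In the numerator, the term $A=\emptyset$ vanishes, because the density of $u$ given $(k,i)$ is a polynomial of degree $k$. For the other terms, apply Lemma B.5 separately to $\rho(u)$ and $f(u)$. The squared coefficients sum to at most
$$
\widetilde O(D^2)\Big(\big(1+\widetilde O(D^2/\nu)\big)^k-1\Big)\lesssim D^4/\nu .
$$
Thus $\mathbb E[\omega^2]\lesssim D^4/\nu+N^{-10}$.

Combine (11) and (12), using $N^{-5}\le\tau\le\Gamma_c$ and $V(c)\le\mathcal S(c)\le(\varepsilon'\nu)^2$. We get
$$
G_c\lesssim\sqrt{\tau\Gamma_cV(c)}+\sqrt{\varepsilon'}\,\mathcal S(c),
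$$
with an implied constant that does not depend on $\varepsilon'$. Choosing $\varepsilon'$ small finishes the proof. ∎

### B.7 Regret bound (proof of Theorem 4.1)

Let $\Lambda=\sum_J\gamma_J$, summed over upper nodes and cells. Consider a level with $b_J=b$.

- It has $O(m/b)$ nodes, and each has $|W_J|=O(b^2)$.
- Each point of $[0,m]$ lies in $O(b)$ of their windows $W_J$.
- The indicator in $\gamma_J$ is nonzero for $O(\min(b,m/b))=O(\sqrt m)$ of them.

By Cauchy–Schwarz, and summing over the $O(L)$ levels,
$$
\Lambda\lesssim\sqrt m+m\tau+\sqrt{m\mathcal S}.
$$

On each level, the values $b_J$ of the descendants of a node $J'$ add up to $b_{J'}$. Hence $\sum_Jb_J\Gamma_J\lesssim\Lambda$. Also, $\sum_JV(J)\lesssim\mathcal S$. Lemmas B.3, B.10 and B.11, with Cauchy–Schwarz, now give
$$
\Delta\le\tau+\widetilde O\big(\tau\Lambda+\sqrt{\tau\Lambda\mathcal S}\big)-\mathcal S/8 .
$$

Put $X=\tau\sqrt m+m\tau^2$. Then $\tau\Lambda\lesssim X+\sqrt{X\mathcal S}$, so
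$$
\Delta\le\widetilde O\big(X+X^{1/2}\mathcal S^{1/2}+X^{1/4}\mathcal S^{3/4}\big)-\mathcal S/8\lesssim X
$$
by Young's inequality. This is (3). Finally, $m\lesssim n$ and $\tau\lesssim m/N$, so $X/m\lesssim\sqrt n/N+n^2/N^2$. ∎

## C Proofs for Section 5

*Proof of Theorem 5.1.* We first compare $\hat g$ with a monotone function $g:[0,1]\to[0,1]$. Lemma B.1 holds for any length $m$ of the score interval, so take $m=1$ and $\tau=C_0L/N$. By (6),
$$
\mathbb E\,\mathrm{MSE}(\hat g)-\mathrm{MSE}(g)\le\tau+\sum_J\min\big(\tau,\,2\sqrt\tau\,|\langle g,\psi_J\rangle|\big)+2\langle\eta^\perp,g^\perp\rangle .
$$
The oscillations of $g$ on the nodes of one level add up to at most 1. So level $j$ contributes $O(\min(2^j\tau,\sqrt{\tau2^{-j}}))=O(\tau^{2/3})$, and the last term is $O(\tau)$. The total is $\widetilde O(N^{-2/3})$.

Together with Theorem 4.1, this shows that for a suitable $N=\widetilde O(n^{3/2})$, the expected MSE of $\hat g$ exceeds the minimum in the theorem by at most $1/(2n)$.

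For each $z$, the rounded value $\lfloor B\hat g(z)+\xi\rfloor/B$ has mean $\hat g(z)$ over $\xi$, and variance at most $1/(4B^2)$. Rounding therefore adds at most $1/(4n)$ to the expected MSE.

The rounded function is constant on each of at most $B+1$ groups. By (1), histogram binning on these groups adds at most $(B+1)/(2N)\le1/(4n)$ more. The same quantity bounds $\mathbb E\,\mathrm{CE}(\hat g_B)^2$. ∎
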